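\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\F{\mathbb F}
\def\G{\mathbb G}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cW{\mathcal W}
\def\1{\mathbf 1}
\def\bI{\mathbf I}
\def\bJ{\mathbf J}
\def\eps{\varepsilon}

\title{Large deviations of the eigenvalues of dense random graphs and equiangular lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Large Deviation Principle for $W$-random spectral measures expresses the cost of moving an eigenvalue through a nonconvex variational problem. We solve this problem for several eigenvalues of the Erd\H{o}s--R\'enyi graph $\G(n,1/2)$. For every $k\ge2$, we prove an explicit lower bound on the rate of the event that the $(k+1)$-th largest adjacency eigenvalue is at least $tn$. For $t>0$ below an explicit threshold, the bound is exact if and only if $\R^k$ contains $k(k+1)/2$ equiangular lines. This determines the upper tail rates of the 3rd, 4th, 8th, and 24th eigenvalues at all levels below their maximal values. In these four cases the conditioned graph converges to an explicit block model, and its eigenvectors arrange the nodes at the vertices of a regular hexagon, an icosahedron, and polytopes with $56$ and $552$ vertices. For fixed $t$, we also find these rates for edge probabilities slightly above $1/2$ and, except for the 4th eigenvalue, slightly below it. The proofs rest on a new sharp inequality for isotropic random vectors.
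\end{abstract}

\section{Introduction}

In the $W$-random graph model $\G(n,W)$, edges appear independently with probabilities prescribed by a graphon $W$ \cite{LS06}. A realization with adjacency matrix $A_n$ is encoded by the step function $W^n$ on $[0,1]^2$ that takes the value $(A_n)_{ij}$ on the $(i,j)$-th square of side $1/n$. The nonzero eigenvalues of the integral operator with kernel $W^n$ are those of $A_n/n$. We label them from the two ends of the spectrum:
$$
\lambda_1\ge\lambda_2\ge\dots\ge0\ge\dots\ge\lambda_{-2}\ge\lambda_{-1}.
$$
This paper deals with $W\equiv p$, for which $\lambda_1\to p$ and all other eigenvalues tend to zero.

The sequence $\{W^n\}$ satisfies a Large Deviation Principle (LDP) \cite{CV11, DM22}. Ghandehari and Medvedev \cite{GM24} transferred it to the spectral measures, in order to learn how rare events affect the eigenvalues and the eigenspaces of a network. For an earlier LDP for the spectrum of a Wigner matrix at this scale, see \cite{CV12}. In these results the rate is an infimum of the relative entropy over a nonconvex set of kernels. To find the probability of a rare spectral event, or the eigenvectors that come with it, one still has to solve the minimization problem.

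Few solutions are known. Lubetzky and Zhao \cite{LZ15} determined when a constant graphon is optimal for the upper tail of $\lambda_1$. For $p=1/2$, their convexity argument also handles $\lambda_2$ and $\lambda_{-1}$, but it is not sharp for any further eigenvalue. Other explicit rates concern sparse graphs \cite{BG20}, deviations of size $o(n)$ \cite{NRS}, or the extreme eigenvalue at the scale $\sqrt n$ \cite{GH20, CDG}. Even the largest possible value of $\lambda_3$ was found only recently, by Tang \cite{Tang}. Those of $\lambda_4$, $\lambda_8$, and $\lambda_{24}$ were found by Sivashankar, Tang, and Wakhare \cite{STW}, who matched constructions of Linz \cite{Linz}.

We compute the upper tail rates of these four eigenvalues. For $k\ge2$, let $N=k(k+1)/2$, $\alpha=(k+2)^{-1/2}$, and
\begin{equation}\label{LJ}
\begin{gathered}
L_k(\theta)\doteq\frac1N\log\cosh\theta+\frac{N-1}N\log\cosh(\alpha\theta),\\
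J_k(t)\doteq\sup_{\theta>0}\{2\theta t-L_k(\theta)\},\qquad t_k\doteq\frac{1+(N-1)\alpha}{2N}.
\end{gathered}
\end{equation}
Our main result (Theorem~\ref{thm.rate}) states that for $p=1/2$ and $0<t<t_k$,
\begin{equation}\label{intro}
\P(\lambda_{k+1}\ge t)\le\exp\Big\{-\frac{n^2}2\big(J_k(t)+o(1)\big)\Big\},
\end{equation}
with equality if and only if $\R^k$ contains $N$ equiangular lines. Such lines exist for $k=2,3,7,23$, and then $t_k$ is the largest possible value of $\lambda_{k+1}$. The same formula governs $\lambda_{-k}$.

In these dimensions we also identify the eigenspaces. The variational problem has a continuum of minimizers, so the LDP does not determine the conditioned graph. A finer argument shows that one minimizer is selected. It is a block model with $2N$ blocks, indexed by the unit vectors on the equiangular lines, and the eigenvectors of the graph reproduce these unit vectors (Theorem~\ref{thm.shape}). For fixed $t$, this structure persists when $p$ is slightly above $1/2$. When $p$ is slightly below $1/2$ and $k\ne3$, it gives way to a model with $N$ blocks (Theorem~\ref{thm.p}). The criterion for equality in \eqref{intro} extends to a class of real and complex Wigner matrices, where it leads to Zauner's conjecture (Theorem~\ref{thm.wigner}).

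By duality, these results reduce to maximizing $\E\log\cosh(\theta\langle X,X'\rangle)$, where $X$ and $X'$ are independent copies of an isotropic random vector. For unit vectors, problems of this kind are solved by polynomial interpolation \cite{CK07, BGMPV}. For vectors of arbitrary length, sharp bounds were known for homogeneous functions. Bukh and Cox \cite{BC20} treated $\E|\langle X,X'\rangle|$, and Glazyrin \cite{Gla} treated other powers. The first of these bounds is the inequality for projection constants stated in \cite{KT94} and proved in \cite{DL23}, on which \cite{STW} relies. From \cite{BC20, DL23} we take the idea of combining the square $(\langle X,X'\rangle^2-\alpha^2)^2$ with a dimension count. The new difficulty is that $\log\cosh$ is not homogeneous, so the lengths of the vectors cannot be separated from their directions. Theorem~\ref{thm.iso} overcomes it.

Section~\ref{sec.prelim} collects the facts about graphons and equiangular lines that we need. The inequality for isotropic vectors is proved in Section~\ref{sec.iso} and applied to large deviations in Section~\ref{sec.ldp}. Section~\ref{sec.ex} describes the resulting networks, and Section~\ref{sec.disc} discusses what remains open.

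\section{Graphons, kernels, and equiangular lines}\label{sec.prelim}

\subsection{Basic spaces}

A \emph{kernel} is a bounded symmetric measurable function $U:[0,1]^2\to\R$, and a \emph{graphon} is a kernel with values in $[0,1]$. We write $K_U$ for the integral operator on $L^2[0,1]$ and $\lambda_j(U)$ for its eigenvalues, labeled as above and padded with zeros. The cut norm is
$$
\|U\|_\Box=\sup_{|f|,|g|\le1}|\langle f,K_Ug\rangle|.
$$
The cut distance $\delta_\Box(U,V)$ is the infimum of $\|U-V\|_\Box$ over measure-preserving rearrangements of $V$. Identifying graphons at distance zero gives a compact metric space $\widehat\cW_0$ \cite{Lov12}.

Each $\lambda_j$ is $\delta_\Box$-continuous on uniformly bounded sets of kernels \cite{Lov12, Sze11}. The spectral measure is also continuous, in the vague topology \cite[Theorem~3.2]{GM24}. Finally, if the step functions of two symmetric $n\times n$ matrices with entries in $[-1,1]$ are close in $\delta_\Box$, then they are close in the cut norm after a permutation of indices, uniformly in $n$ \cite[Theorem~2.3]{BCLSV}. They are then close in the operator norm too, because
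\begin{equation}\label{op}
\|K_U\|^4\le\operatorname{tr}K_U^4\le\|U\|_\infty^3\|U\|_\Box .
\end{equation}

\subsection{Equiangular lines}

Fix $k\ge2$ and $\F\in\{\R,\C\}$. The complex case is used only in \S~\ref{sec.wigner}. Put $\beta=2$ for $\F=\R$ and $\beta=1$ for $\F=\C$, and let
$$
\rho=\alpha^2\doteq\frac1{k+\beta},\qquad N\doteq1+\frac{(k-1)(k+\beta)}\beta .
$$
Thus $N$ equals $k(k+1)/2$ or $k^2$, the real dimension of the space of Hermitian $k\times k$ matrices over $\F$. We equip this space with the Hilbert--Schmidt inner product. Note that
\begin{equation}\label{mean}
\frac1N+\frac{N-1}N\rho=\frac1k .
\end{equation}

Suppose that unit vectors $\omega_i\in\F^k$ satisfy $|\langle\omega_i,\omega_j\rangle|=\alpha$ for $i\ne j$. The matrices $\omega_i\omega_i^*$ have a positive definite Gram matrix, so there are at most $N$ of them. This is Gerzon's bound \cite{LS73}. If there are exactly $N$, we call $(\omega_i)$ a \emph{maximal system}. In this case the $\omega_i\omega_i^*$ form a basis of the Hermitian matrices, and
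\begin{equation}\label{frame}
\frac1N\sum_i\omega_i\omega_i^*=\frac1k\bI ,
\end{equation}
because the squared norm of the difference vanishes by \eqref{mean}. Any $N$ equiangular lines in $\F^k$ are spanned by a maximal system, that is, their common angle must be $\arccos\alpha$. Real maximal systems are known for $k=2,3,7,23$. In each of these dimensions the set of lines is unique up to isometry \cite{LS73, GS75, Sei76}.

\begin{df}
A random vector $X\in\F^k$ is \emph{isotropic} if $\E XX^*=\bI/k$. It is \emph{equiangular} if $|X|=1$ and $X$ lies on each line of some maximal system with probability $1/N$. A real equiangular vector is \emph{antipodal} if it is uniform on $\{\pm\omega_i\}$. It is \emph{oriented} if it is uniform on a maximal system with $\sum_i\omega_i=0$.
\end{df}

Throughout, a prime on a random variable denotes an independent copy, and
$$
\zeta\doteq\langle X,X'\rangle,\qquad Z\doteq|\zeta|^2,\qquad a\doteq|X|^2 .
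$$
For isotropic $X$ we have $\E a=1$ and $\E Z=1/k$. For antipodal $X$, the variable $\zeta$ is symmetric, and $|\zeta|$ equals $1$ with probability $1/N$ and $\alpha$ otherwise. For oriented $X$, the identity $\E\zeta=0$ gives
\begin{equation}\label{oriented}
\P(\zeta=1)=\frac1N,\qquad\P(\zeta=\pm\alpha)=\frac{N-1\mp\alpha^{-1}}{2N}.
\end{equation}
Oriented vectors exist for $k=2,7,23$ (see Section~\ref{sec.ex}). They do not exist for $k=3$, where $\alpha$ is irrational.

We record two identities for a real random vector $X$ with values in $\{\pm\omega_i\}$. Let
$$
\pi_i=\P(X=\omega_i)+\P(X=-\omega_i),\qquad d_i=\P(X=\omega_i)-\P(X=-\omega_i).
$$
Every function $\varphi$ on $\{\pm1,\pm\alpha\}$ has a unique expansion $\varphi(s)=\varphi_0+\varphi_1s+(\varphi_2+\varphi_3s)\1_{\{|s|=1\}}$. For $x=\tau\omega_i$ with $\tau=\pm1$,
\begin{align}
\E\varphi(\zeta)&=\varphi_0+\varphi_1|\E X|^2+\varphi_2\sum_j\pi_j^2+\varphi_3\sum_jd_j^2,\label{energy}\\
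\E[\varphi(\langle x,X\rangle)X]&=\varphi_0\E X+\varphi_1\E[XX^*]x+(\varphi_2\tau d_i+\varphi_3\pi_i)x.\label{force}
\end{align}
For $\varphi(s)=\tanh(\theta s)$ with $\theta>0$, we have $\varphi_0=\varphi_2=0$ and $\varphi_3=-B(\theta)$, where
\begin{equation}\label{B}
B(\theta)\doteq\alpha^{-1}\tanh(\alpha\theta)-\tanh\theta>0 .
\end{equation}

\section{An inequality for isotropic vectors}\label{sec.iso}

In this section we show that equiangular vectors maximize a family of energies among all isotropic vectors. The deviation from equiangularity is measured by
$$
\Delta(X)\doteq\E\frac{(a-1)^2}{1+a}+\E\frac{(Z-\rho)^2(aa'-Z)}{(1+aa')^2}.
$$
Both integrands are nonnegative, since $Z\le aa'$.

\begin{thm}\label{thm.iso}
Let $\psi(z)=\sum_{j\ge1}\log(1+z/b_j)$, where $b_j>0$ and $\sum_jb_j^{-1}<\infty$. Every isotropic $X\in\F^k$ satisfies
\begin{equation}\label{iso}
\E\psi(Z)\le\frac1N\psi(1)+\frac{N-1}N\psi(\rho)-c\,\Delta(X),
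\end{equation}
where $c>0$ depends only on $k$ and on an upper bound for $b_1$. Furthermore, $\Delta(X)=0$ if and only if $X$ is equiangular. Every sequence of isotropic vectors with $\Delta\to0$ has a subsequence converging in law to an equiangular vector.
\end{thm}

In particular, $\inf_X\Delta(X)>0$ when $\F^k$ has no maximal system. The main step is the following estimate for a single rational function.

\begin{lem}\label{lem.key}
For every isotropic $X$ and every $\gamma\in(0,1)$,
$$
D_\gamma(X)\doteq\E\frac{(Z-\rho)^2}{1-\gamma+\gamma Z}-\frac{(1-\rho)^2}N\ \ge\ \frac{\rho\gamma(1-\gamma)}{4k}\,\Delta(X).
$$
\end{lem}

We deduce the theorem from the lemma before proving the latter.

\begin{proof}[Proof of Theorem~\ref{thm.iso}]
We use the identities
$$
\log\Big(1+\frac z{b_j}\Big)=\int_{b_j}^\infty\Big(\frac1b-\frac1{b+z}\Big)db,\qquad
\frac1{b+z}=\frac1{b+\rho}-\frac{z-\rho}{(b+\rho)^2}+\frac{(z-\rho)^2}{(b+\rho)^2(b+z)}.
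$$
Let $Z_*$ equal $1$ with probability $1/N$ and $\rho$ otherwise. By \eqref{mean}, $\E Z_*=\E Z$, so the affine terms cancel and
$$
\E\psi(Z_*)-\E\psi(Z)=\sum_j\int_{b_j}^\infty\frac{D_{1/(1+b)}(X)}{(b+\rho)^2(1+b)}\,db .
$$
Now \eqref{iso} follows from Lemma~\ref{lem.key}.

An equiangular vector clearly has $\Delta=0$. Conversely, let $\Delta(X)=0$. The support of $X$ then consists of unit vectors whose squared inner products have modulus $\rho$ or $1$. Hence $X$ lies on at most $N$ lines, with probabilities $\pi_i$, say. From $\E Z=1/k$ and \eqref{mean} we get $\sum\pi_i^2=1/N$. This forces $N$ lines of equal probability.

A sequence of isotropic vectors is tight. By the Cauchy--Schwarz inequality, $\E|a-1|\le\sqrt{2\Delta}$. So if $\Delta\to0$, the squared norms are uniformly integrable, and every limit in law is isotropic. It has $\Delta=0$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.key}]
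Let $w\doteq(1-\gamma+\gamma a^2)^{-1/2}$ and $e\doteq\E w^{-1}-1$. By the Cauchy--Schwarz inequality, $(1-\gamma+\gamma aa')^{-1}\ge ww'$. Since $Z\le aa'$, it follows that
$$
\frac1{1-\gamma+\gamma Z}\ge ww'+\frac{\gamma(aa'-Z)}{(1+aa')^2}.
$$
Also, $w^{-2}-(1-\gamma+\gamma a)^2=\gamma(1-\gamma)(a-1)^2$, so that
$$
e=\E\big[w^{-1}-(1-\gamma+\gamma a)\big]\ge\frac{\gamma(1-\gamma)}2\,\E\frac{(a-1)^2}{1+a}.
$$
It is therefore enough to prove that
\begin{equation}\label{goal}
Q\doteq\E\big[ww'(Z-\rho)^2\big]\ge\frac{(1-\rho)^2}N+\frac\rho{2k}\,e .
\end{equation}

\emph{Step 1: reduction to the lengths.}
Let $m_j=\E[wa^j]$ for $j=0,1,2$. These moments are finite, since $w$ and $wa$ are bounded. The matrix $Y=XX^*-a\bI/k$ lies in the $(N-1)$-dimensional space of traceless Hermitian matrices, and
$$
\E Y=0,\qquad\|Y\|^2=\Big(1-\frac1k\Big)a^2,\qquad Z=\langle Y,Y'\rangle+\frac{aa'}k .
$$
Consider the positive semidefinite operator $\Sigma=\E[w\,Y\otimes Y]$ on this space. Then
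\begin{align*}
\E[ww'Z^2]&=\operatorname{tr}\Sigma^2+\frac2k\|\E[waY]\|^2+\frac{m_2^2}{k^2},\\
\E[ww'Z]&=\|\E[wY]\|^2+\frac{m_1^2}k .
\end{align*}
The mean of the eigenvalues of $\Sigma$ is $\bar s=\beta\rho m_2/k$. Write the largest one as $\bar s+x$. Then $\operatorname{tr}\Sigma^2\ge(N-1)\bar s^2+x^2$, which gives
$$
\E[ww'Z^2]\ge\frac{(\beta+1)\rho}k\,m_2^2+x^2 .
$$
By isotropy, $\E[wY]=\E[(w-1)Y]$. Pairing with a matrix of unit norm and applying the Cauchy--Schwarz inequality, we get
$$
\|\E[wY]\|^2\le\delta(\bar s+x),\qquad\delta\doteq\E\frac{(w-1)^2}w .
$$
Since $x^2-2\rho\delta x\ge-\rho^2\delta^2$, these estimates yield
\begin{equation}\label{radial}
\frac k\rho\,Q\ge(\beta+1)m_2^2-2m_1^2+(1-\sigma)(m_0^2-\delta^2)-2\sigma\delta m_2 ,
\end{equation}
where $\sigma\doteq\beta\rho=1-k\rho\in(0,1/2]$.

Put $u=m_0-1$, $v=m_2-1$, and $g=1-m_1^2$, so that $\delta=u+e$. In both the real and the complex case, $k(1-\rho)^2/(\rho N)=\beta-\sigma$. Subtracting this number from \eqref{radial}, we see that \eqref{goal} follows from $G\ge e/2$, where
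$$
G\doteq(\beta+1)(2v+v^2)+2g+(2-4\sigma)u-2\sigma e-(1-\sigma)(2ue+e^2)-2\sigma(u+e)v .
$$

\emph{Step 2: constraints on the moments.}
With $b=(1-\gamma)/\gamma$, the following relations hold.
\begin{itemize}
\item[(a)] $0\le e\le1/2$. The upper bound follows from $w^{-1}\le\sqrt{1-\gamma}+\sqrt\gamma\,a$.
\item[(b)] $u\ge-e$ and $v\ge-e$, because $w+w^{-1}\ge2$ and $wa^2+w^{-1}\ge2a$.
\item[(c)] $e-v=b(u-e)$, because $w^{-1}=(1-\gamma)w+\gamma wa^2$.
\item[(d)] $g\ge0$, by Jensen's inequality and the concavity of $a\mapsto wa$.
\item[(e)] $g\ge b(2u+u^2)$, because $(1-\gamma)m_0^2+\gamma m_1^2\le\E[(1-\gamma)w^2+\gamma w^2a^2]=1$.
\item[(f)] $v\le b/2$, because $wa^2\le a/\sqrt\gamma=a\sqrt{1+b}$.
\end{itemize}

\emph{Step 3: the bound $G\ge e/2$.}
Suppose first that $u\le e$. Then $|u|\le e\le v$ by (b) and (c). Using (a) and (d), we obtain
$$
G\ge4v-(2-4\sigma)v-2\sigma v-\tfrac32(1-\sigma)v-2\sigma v\ge v/2\ge e/2 .
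$$
Now suppose that $u>e$. By (c), $bu\ge e-v>0$. By (e), $2g\ge4bu+2u(e-v)$. We discard the terms $(\beta+1)v^2$ and $(2-4\sigma)u$, and use (a) to get
$$
G\ge2(\beta+1)v+4bu-\tfrac32e-2uv-2\sigma(u+e)v .
$$
If $v\le0$, then by (b),
$$
G\ge6v+4(e-v)-\tfrac32e=2v+\tfrac52e\ge e/2 .
$$
If $v>0$, then (a) and (f) give $2uv+2\sigma(u+e)v\le\frac32bu+\frac12v$. Hence
$$
G\ge\tfrac72v+\tfrac52bu-\tfrac32e\ge\tfrac72v+\tfrac52(e-v)-\tfrac32e\ge e .\qedhere
$$
\end{proof}

To move $p$ away from $1/2$, we need a quantitative form of the last assertion of Theorem~\ref{thm.iso}.

\begin{lem}\label{lem.rigid}
For every $r\ge1$ there are $C,\Delta_0>0$, depending on $k$ and $r$, with the following property. If $X\in\R^k$ is isotropic, $|X|\le r$, and $\Delta(X)\le\Delta_0$, then there are a maximal system $(\omega_i)$ and a function $X_0$ of $X$, with values in $\{\pm\omega_i\}$, such that $\E|X-X_0|^2\le C\Delta(X)$.
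\end{lem}

\begin{proof}
Arguing by contradiction and using Theorem~\ref{thm.iso}, it suffices to prove the bound $O(\Delta)$ along a sequence that converges in law to an equiangular vector. Let $(\omega_i)$ be the system of the limit, and put
$$
H(x,y)=(|x|^2-1)^2+(\langle x,y\rangle^2-\rho)^2\big(|x|^2|y|^2-\langle x,y\rangle^2\big).
$$
Then $\E H(X,X')=O(\Delta)$. The functions $x\mapsto\E H(x,X)$ converge uniformly on $\{|x|\le r\}$ to $N^{-1}\sum_iH(x,\omega_i)$. By Gerzon's bound, this limit vanishes only at the points $\pm\omega_i$. Fix a small $\eta>0$. It follows that $X$ lies outside the $\eta$-balls around these points with probability $O(\Delta)$.

For $|x-\omega_i|\le\eta$ and $|y-\omega_j|\le\eta$, we have
\begin{align*}
|x-y|^2&\le C\big(H(x,y)+H(y,x)\big)&&\text{if }i=j,\\
\big(\langle x,y\rangle-\langle\omega_i,\omega_j\rangle\big)^2&\le CH(x,y)&&\text{if }i\ne j .
\end{align*}
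The first bound follows from $|x-y|^2=(|x|-|y|)^2+2(|x||y|-\langle x,y\rangle)$. Condition on the event that one of $\pm X$ lies within $\eta$ of $\omega_i$, whose probability tends to $1/N$. Let $\bar\omega_i$ be the conditional mean of that one of $\pm X$. By the first bound, its conditional variance is $O(\Delta)$. Together with the second bound and $\E(a-1)^2=O(\Delta)$, this shows that the Gram matrices of $(\bar\omega_i)$ and $(\omega_i)$ differ by $O(\sqrt\Delta)$.

Choose $k$ linearly independent vectors among the $\omega_i$ and apply the Gram--Schmidt process to them. The coordinates of all $N$ vectors in the resulting basis are smooth functions of the Gram matrix. Doing the same for $(\bar\omega_i)$, we obtain an orthogonal matrix $O$ with $|\bar\omega_i-O\omega_i|\le C\sqrt\Delta$. Set $X_0=\pm O\omega_i$ when $|X\mp\omega_i|\le\eta$, and $X_0=O\omega_1$ otherwise.
\end{proof}

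\section{Large deviations}\label{sec.ldp}

In this section, $\F=\R$ until \S~\ref{sec.wigner}. For $t>0$ we study the events
$$
E_n^+\doteq\{\lambda_{k+1}(W^n)\ge t\},\qquad E_n^-\doteq\{\lambda_{-k}(W^n)\le-t\}.
$$

\subsection{The LDP for random graphs and the dual problem}

For $p\in(0,1)$ and a graphon $V$, let
$$
I_p(V)\doteq\int_{[0,1]^2}\Big\{V\log\frac Vp+(1-V)\log\frac{1-V}{1-p}\Big\}\,dxdy .
$$

\begin{thm}[\cite{CV11}]\label{thm.CV}
The function $I_p$ is lower semicontinuous on $\widehat\cW_0$. Under $\G(n,p)$, for open $\mathcal O$ and closed $\mathcal F$,
$$
\liminf_{n\to\infty}\frac2{n^2}\log\P(W^n\in\mathcal O)\ge-\inf_{\mathcal O}I_p,\qquad
\limsup_{n\to\infty}\frac2{n^2}\log\P(W^n\in\mathcal F)\le-\min_{\mathcal F}I_p .
$$
\end{thm}

We will use a standard consequence. Suppose that events $E_n\subset\{W^n\in\mathcal F\}$ satisfy $2n^{-2}\log\P(E_n)\to-\min_{\mathcal F}I_p$, and let $\mathcal F_*$ be the set of minimizers. The upper bound and compactness give, for each $\eps>0$, some $c>0$, and all large $n$,
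\begin{equation}\label{gibbs}
\P\big(\delta_\Box(W^n,\mathcal F_*)\ge\eps\ \big|\ E_n\big)\le e^{-cn^2}.
\end{equation}
Theorem~\ref{thm.CV} and \eqref{gibbs} also hold for the graphon $\overline W^n$ of $A_n+\bI$, which is within $1/n$ of $W^n$.

By the min-max principle, the following closed sets are nested:
$$
\cA_t\doteq\{\lambda_{k+1}(V)\ge t\}\ \subset\ \cB_t\doteq\{\lambda_k(V-1)\ge t\}\ \subset\ \cC_t\doteq\{\lambda_k(V-\tfrac12)\ge t\}.
$$
We have $E_n^+=\{W^n\in\cA_t\}$. Passing to the complement graph turns the event $E_n^-$ for $\G(n,1-p)$ into the event $\{\overline W^n\in\cB_t\}$ for $\G(n,p)$.

Define $h$ by $\tanh h=2p-1$. For $\theta>0$ and a measurable map $X:[0,1]\to\R^k$, regarded as a random vector, put
$$
F_{h,\theta}(s)\doteq\log\frac{\cosh(h+\theta s)}{\cosh h},\qquad
V_X(x,y)\doteq\frac{1+\tanh\big(h+\theta\langle X(x),X(y)\rangle\big)}2 .
$$
The next two lemmas bound the rate from below and from above. The passage from eigenvalues to a rank $k$ projection in the first one is also the starting point of \cite{Tang, STW}.

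\begin{lem}\label{lem.dual}
For every $V\in\cC_t$ there is an isotropic $X$ such that
\begin{equation}\label{dualC}
I_p(V)\ge2\theta t-\E F_{h,\theta}(\zeta).
\end{equation}
For every $V\in\cB_t$ there is an isotropic $X$ such that $|X|\le1/t$ and
\begin{equation}\label{dualB}
I_p(V)\ge2\theta t+\theta|\E X|^2-\E F_{h,\theta}(\zeta).
\end{equation}
In either case, equality implies $V=V_X$ a.e.
\end{lem}

\begin{proof}
Let $U=2V-1$. By Legendre duality, the integrand of $I_p$ is at least $\theta sU-F_{h,\theta}(s)$ for every $s\in\R$, with equality exactly when $U=\tanh(h+\theta s)$. For orthonormal $f_1,\dots,f_k\in L^2[0,1]$, the vector $X=k^{-1/2}(f_1,\dots,f_k)$ is isotropic. Taking $s=\langle X(x),X(y)\rangle$ and integrating, we get
\begin{equation}\label{legendre}
I_p(V)\ge\frac\theta k\sum_{j=1}^k\langle f_j,K_Uf_j\rangle-\E F_{h,\theta}(\zeta).
\end{equation}
For \eqref{dualC}, take the top $k$ eigenfunctions of $K_U$. For \eqref{dualB}, take those of $K_{V-1}$ and use $U=2(V-1)+1$. The eigenvalue equation and $|V-1|\le1$ give $|f_j|\le1/t$.
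\end{proof}

\begin{lem}\label{lem.plant}
Let $X$ be antipodal, oriented, or uniform on the unit sphere, and let $2t=\partial_\theta\E F_{h,\theta}(\zeta)$. Then the coordinates of $X$ are eigenfunctions of $K_{V_X}$ with eigenvalue $t$, and $V_X\in\cA_t$. Moreover,
$$
\inf_{\operatorname{int}\cA_t}I_p\le I_p(V_X)=2\theta t-\E F_{h,\theta}(\zeta).
$$
\end{lem}

\begin{proof}
Let $\varphi(s)=\tanh(h+\theta s)$. There is a constant $\kappa$ such that $\E[\varphi(\langle x,X\rangle)X]=\kappa x$ on the support of $X$. This follows from \eqref{force} in the first two cases and from rotation invariance in the third. Pairing with $x$ and averaging gives $\kappa=\E[\zeta\varphi(\zeta)]=2t$. Since $\E X=0$, the coordinates of $X$ are eigenfunctions of $K_{V_X}$ with eigenvalue $t$.

The kernel $V_X$ is positive, so its top eigenvalue is simple and has a positive eigenfunction. Hence $\lambda_{k+1}(V_X)\ge t$. The value of $I_p(V_X)$ comes from the equality case of \eqref{legendre}. Finally, $t$ is a continuous and strictly increasing function of $\theta$ that vanishes at $\theta=0$. A slight increase of $\theta$ therefore moves $V_X$ into the interior of $\cA_t$ at an arbitrarily small extra cost.
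\end{proof}

\subsection{The eigenvalues}

The derivative $L_k'$ increases from $0$ to $2t_k$ on $(0,\infty)$. Thus for $0<t<t_k$ the supremum in \eqref{LJ} is attained at the unique solution $\theta$ of
\begin{equation}\label{theta}
\tanh\theta+(N-1)\alpha\tanh(\alpha\theta)=2Nt .
\end{equation}

\begin{thm}\label{thm.rate}
Let $p=1/2$, $k\ge2$, and $0<t<t_k$. Let $E_n$ stand for $E_n^+$ or $E_n^-$.
\begin{itemize}
\item[(i)] If $\R^k$ contains $k(k+1)/2$ equiangular lines, in particular if $k\in\{2,3,7,23\}$, then
$$
\lim_{n\to\infty}\frac2{n^2}\log\P(E_n)=-J_k(t).
$$
\item[(ii)] Otherwise, $\limsup_{n\to\infty}2n^{-2}\log\P(E_n)<-J_k(t)$.
\item[(iii)] For every fixed $k$, the upper and the lower limit of $-2n^{-2}\log\P(E_n)$ are both equal to
$$
2kt^2+\frac{4k^3}{k+2}\,t^4+O(t^6),\qquad t\to0 .
$$
\end{itemize}
\end{thm}

\begin{proof}
Here $h=0$. Let $\theta$ solve \eqref{theta}. The product formula
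$$
\cosh y=\prod_{j\ge1}\Big(1+\frac{4y^2}{(2j-1)^2\pi^2}\Big)
$$
shows that Theorem~\ref{thm.iso} applies to $\psi(z)=\log\cosh(\theta\sqrt z)$. Hence
\begin{equation}\label{logcosh}
\E F_{0,\theta}(\zeta)\le L_k(\theta)-c\Delta(X)
\end{equation}
for every isotropic $X$. By \eqref{dualC}, each $V\in\cC_t$ has an isotropic $X$ with
\begin{equation}\label{lower}
I_{1/2}(V)\ge J_k(t)+c\Delta(X).
\end{equation}
Theorem~\ref{thm.CV} now gives the upper bound in (i). It also gives (ii), since $\inf\Delta>0$ in that case. The lower bound in (i) follows from Lemma~\ref{lem.plant} with antipodal $X$.

For (iii), apply Lemma~\ref{lem.plant} to $X$ uniform on the sphere. It has $\E\zeta^2=1/k$ and $\E\zeta^4=3/(k(k+2))=(1+(N-1)\rho^2)/N$. Therefore $\E F_{0,\theta}(\zeta)$ and $L_k(\theta)$ are both equal to
$$
\frac{\theta^2}{2k}-\frac{\theta^4}{4k(k+2)}+O(\theta^6).
$$
Their Legendre transforms at $2t$ bound the rate from the two sides and have the stated expansion.
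\end{proof}

\begin{rem}
For $t>t_k$, the right side of \eqref{dualC} at $h=0$ tends to infinity with $\theta$, by \eqref{logcosh}. Since $I_{1/2}\le\log2$, the set $\cC_t$ is empty. The bound $\lambda_{k+1}\le t_k$ of \cite{Tang, STW} is thus the limit $\theta\to\infty$ of our estimate.
\end{rem}

\subsection{The eigenspaces}

Let $p=1/2$ and $k\in\{2,3,7,23\}$, and let $\theta$ solve \eqref{theta}. By \eqref{lower} and Lemma~\ref{lem.dual}, every minimizer of $I_{1/2}$ on $\cC_t$ has the form $V_X$ with $X$ equiangular. This leaves open how the mass of each line is split between $\omega_i$ and $-\omega_i$. Indeed, $\varphi_2=0$ in \eqref{force} when $h=0$, so the proof of Lemma~\ref{lem.plant} applies to every equiangular $X$ with $\sum d_i\omega_i=0$. This gives an $(N-k)$-parameter family of minimizers on $\cA_t$.

Let $V_*$ denote $V_X$ for antipodal $X$. By \eqref{B}, the nonzero eigenvalues of $K_{V_*}$ are
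\begin{equation}\label{spec}
\frac12\ \ (\text{simple}),\qquad t\ \ (\text{multiplicity }k),\qquad-\frac{B(\theta)}{2N}\ \ (\text{multiplicity }N-k).
\end{equation}
The eigenspaces consist of the constants, the linear functions of $X$, and the odd functions of $X$ orthogonal to the linear ones.

\begin{thm}\label{thm.shape}
Let $p=1/2$, $k\in\{2,3,7,23\}$, and $0<t<t_k$. For every $\eps>0$ there is $c>0$ such that for large $n$,
$$
\P\big(\delta_\Box(W^n,V_*)\ge\eps\mid E_n^+\big)\le e^{-cn},\qquad
\P\big(\delta_\Box(W^n,1-V_*)\ge\eps\mid E_n^-\big)\le e^{-cn}.
$$
Let $z_1,\dots,z_n\in\R^k$ be the rows of a matrix of orthonormal eigenvectors of $A_n$, corresponding to $\lambda_2,\dots,\lambda_{k+1}$ for $E_n^+$ and to $\lambda_{-1},\dots,\lambda_{-k}$ for $E_n^-$. After a suitable orthogonal transformation, the empirical measure of the points $\sqrt{n/k}\,z_i$ converges weakly, in conditional probability, to the uniform measure on $\{\pm\omega_1,\dots,\pm\omega_N\}$.
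\end{thm}

In particular, given $E_n^+$, the spectral measure of $W^n$ converges in the sense of \cite{GM24} to the one described by \eqref{spec}.

For the proof, let $\bJ$ be the all-ones matrix and $\mu_j(\cdot)$ the $j$-th largest eigenvalue of a matrix. The matrix $S=2A_n-\bJ+\bI$ has zero diagonal and independent uniform signs above it. Let $\ell=2tn+1$ or $\ell=2tn-1$, and put
$$
\cE\doteq\{\mu_{k+1}(S+\bJ)\ge\ell\}\ \subset\ \cS\doteq\{\mu_k(S)\ge\ell\}.
$$
The advantage of $\cS$ is its invariance under $S\mapsto DSD$, where $D$ is a diagonal matrix of signs.

To labels $x_1,\dots,x_n\in\{\pm\omega_1,\dots,\pm\omega_N\}$ we associate the matrix $T=(\tanh(\theta\langle x_i,x_j\rangle))$. Let $\cG_\eps$ be the event that $\|S-T\|\le\eps n$ for some labeling that uses each of the $2N$ vectors $n/(2N)+O(1)$ times. By \eqref{spec}, such a matrix $T$ has $k$ eigenvalues $(2t+o(1))n$, with the coordinates of $(x_i)$ as approximate eigenvectors. Its other eigenvalues are at most $o(n)$. Let $z_i$ be the rows of the matrix of the top $k$ eigenvectors of $S$. On $\cG_\eps$, for small $\eps$ and large $n$, the Davis--Kahan theorem gives
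\begin{equation}\label{DK}
\frac1n\sum_i\big|\sqrt{n/k}\,z_i-x_i\big|^2\le C\eps^2
\end{equation}
after an orthogonal transformation of $(\omega_i)$. Note that $2t<2t_k\le k^{-1/2}$ by \eqref{mean}, and that $|T\1|=O(\sqrt n)$. So \eqref{DK} holds also for the eigenvectors $2,\dots,k+1$ of $S+\bJ$ and for the top $k$ eigenvectors of $S-\bJ$.

\begin{lem}\label{lem.switch}
\begin{itemize}
\item[(i)] For every $\eps>0$ there is $c>0$ such that $\P(\cG_\eps^c\mid\cS)\le e^{-cn}$ for large $n$.
\item[(ii)] $\P(\cE\mid\cS)\ge e^{-o(n)}$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.shape}]
By Lemma~\ref{lem.switch}, every event $E$ with $\cE\subset E\subset\cS$ satisfies $\P(\cG_\eps^c\mid E)\le e^{-cn+o(n)}$. For $\ell=2tn+1$ we have $E_n^+=\cE$. Passing to the complement graph replaces $S$ with $-S$ and turns $E_n^-$ into $\{\mu_k(S-\bJ)\ge2tn-1\}$. By interlacing, this event lies between $\cE$ and $\cS$ for $\ell=2tn-1$. On $\cG_\eps$ we have $\delta_\Box(W^n,V_*)\le\eps/2+o(1)$, and \eqref{DK} controls the eigenvectors.
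\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.switch}]
Let $D$ be a diagonal matrix of independent uniform signs, independent of $S$. Given $\cS$, the matrices $S$ and $DSD$ have the same law.

(i) We have $E_n^+\subset\cS\subset\{\overline W^n\in\cC_t\}$, so \eqref{gibbs} applies. Outside an event of conditional probability $e^{-cn^2}$, the graphon $W^n$ is as close as we wish to some $V_X$ with $X$ equiangular. Round the probabilities of $X$ to multiples of $1/n$ and use \eqref{op} together with the sentence preceding it. This gives labels $x_i$, with $n/N+O(1)$ of them on each line, such that $\|S-T\|\le\eps n/2$.

The matrix $DTD$ corresponds to the labels $D_{ii}x_i$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$, these labels can be made equidistributed by reversing at most $\eps^2n/32$ of them. The reversal changes the matrix by at most $\eps n/2$ in the Hilbert--Schmidt norm. Thus $DSD\in\cG_\eps$.

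(ii) We first make the top eigenvectors of $S$ nearly orthogonal to $\1$, and then raise their eigenvalues slightly. For $S\in\cS$, let $v_1,\dots,v_k$ be top orthonormal eigenvectors, with rows $z_i$. The eigenvalue equation gives $|z_i|\le Cn^{-1/2}$. Let $\cR$ be the set of $S\in\cS$ for which, with some choice of the eigenvectors,
\begin{equation}\label{balance}
\Big|\sum_iz_i\Big|\le\frac3{\log n}.
\end{equation}

Fix $S\in\cS$ and split the $z_i$ into $q=O(\log^kn)$ classes of diameter at most $n^{-1/2}/\log n$. Condition on the event that the signs $D_{ii}$ in each class sum to $0$ or $\pm1$. It has probability at least $(n+1)^{-q}$. The classes remain independent, and within a class the signs are centered and exchangeable. By exchangeability, their covariance matrix has the constant vector as an eigenvector and is at most $2$ on its orthogonal complement. So a class with mean $\bar z$ contributes at most $|\bar z|^2+2\sum|z_i-\bar z|^2$ to the second moment of $\sum D_{ii}z_i$. The total is at most $Cq/n+2/\log^2n\le4/\log^2n$. The rows for $DSD$ are $D_{ii}z_i$, and Markov's inequality gives $\P(\cR\mid\cS)\ge\frac12(n+1)^{-q}$. In view of (i), for a small fixed $\eps$,
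\begin{equation}\label{RG}
\P(\cR\cap\cG_\eps\mid\cS)\ge e^{-o(n)} .
\end{equation}

Now fix $S\in\cR\cap\cG_\eps$. For $1\le l\le N$, let $P_l$ be the set of $i$ with $x_i=\omega_l$ and $|\sqrt{n/k}\,z_i-\omega_l|\le\sqrt\eps$. By \eqref{DK}, $|P_l|\ge n/(4N)$. The average of $S$ over $P_l\times P_l$ is at most $\tanh\theta+4N\eps<1$, so a positive fraction of these entries equal $-1$. In each $P_l\times P_l$, change $M=\lceil200n/\log^2n\rceil$ symmetric pairs of entries from $-1$ to $1$. Call the result $\widetilde S$. For $f=\sum_jy_jv_j$ with $y\in\R^k$, \eqref{frame} gives
$$
\langle f,(\widetilde S-S)f\rangle=\frac{4kM}n\Big(\sum_l\langle y,\omega_l\rangle^2+O(\sqrt\eps)|y|^2\Big)\ge\frac Mn|y|^2 .
$$
Let $\Gamma=\widetilde S+\bJ-\ell\bI$ and $f_0=\1/\sqrt n$. For large $n$,
$$
\langle f,\Gamma f\rangle\ge\frac{200|y|^2}{\log^2n},\qquad
|\langle f,\Gamma f_0\rangle|\le\frac{7\sqrt n\,|y|}{\log n},\qquad
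\langle f_0,\Gamma f_0\rangle\ge\frac n4 .
$$
The first bound uses $\mu_k(S)\ge\ell$ and $\bJ\ge0$. In the second, $S-\ell\bI$ and $\bJ$ contribute at most $3\sqrt n|y|/\log n$ each, by \eqref{balance}, and $\widetilde S-S$ contributes $O(M/n)|y|$. The third follows from $\langle f_0,\widetilde Sf_0\rangle\ge-\eps n-O(1)$ and $2t<2^{-1/2}$.

Since $200/4>7^2$, the vectors $v_1,\dots,v_k,f_0$ span a $(k+1)$-dimensional space on which $\Gamma$ is positive definite. Hence $\widetilde S\in\cE$. Each matrix has at most $n^{2NM}=e^{O(n/\log n)}$ preimages under $S\mapsto\widetilde S$, and all sign matrices are equally likely. Together with \eqref{RG}, this proves (ii).
\end{proof}

\subsection{Edge probabilities near $1/2$}

For $p\ne1/2$, the function $F_{h,\theta}$ is not even, and the degeneracy described above is lifted already at the speed $n^2$.

\begin{thm}\label{thm.p}
Let $k\in\{2,3,7,23\}$ and $0<t<t_k$. There is $\eps_0=\eps_0(k,t)>0$ with the following property. Suppose that either
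\begin{itemize}
\item[(a)] $1/2<p<1/2+\eps_0$ and $X_*$ is antipodal, or
\item[(b)] $1/2-\eps_0<p<1/2$, $k\ne3$, and $X_*$ is oriented.
\end{itemize}
Let $\zeta_*=\langle X_*,X_*'\rangle$, and let $\theta$ solve $\E[\zeta_*\tanh(h+\theta\zeta_*)]=2t$. Then under $\G(n,p)$,
$$
\lim_{n\to\infty}\frac2{n^2}\log\P(E_n^+)=-\big(2\theta t-\E F_{h,\theta}(\zeta_*)\big).
$$
Given $E_n^+$, the cut distance from $W^n$ to the set of graphons $V_X$, with $X$ antipodal in case (a) and oriented in case (b), tends to zero in probability. The same holds for $E_n^-$ under $\G(n,1-p)$, with $1-V_X$ in place of $V_X$.
\end{thm}

\begin{proof}
For small $h$, the equation for $\theta$ has a unique solution, which tends to that of \eqref{theta} as $h\to0$. All constants below are uniform in small $h$. By Lemmas~\ref{lem.dual} and~\ref{lem.plant}, Theorem~\ref{thm.CV}, and \eqref{gibbs}, it suffices to prove the following claim. If $X$ is isotropic, $|X|\le1/t$, and
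\begin{equation}\label{compete}
\E F_{h,\theta}(\zeta)-\theta|\E X|^2\ge\E F_{h,\theta}(\zeta_*),
\end{equation}
then $X$ is of the same type as $X_*$. In that case \eqref{compete} is an equality, because the law of $\zeta$ depends only on the type.

Write $F_{h,\theta}=F_{0,\theta}+hR$. The function $R$ is bounded in $C^2[-t^{-2},t^{-2}]$, and $R(s)=\tanh(\theta s)+O(h)$. Let $\delta^2=\Delta(X)+|\E X|^2$. By \eqref{logcosh} and \eqref{compete},
\begin{equation}\label{gain}
c\delta^2\le h\big(\E R(\zeta)-\E R(\zeta_*)\big).
\end{equation}
In particular $\delta^2=O(h)$, and Lemma~\ref{lem.rigid} applies. Thus $X=X_0+\xi$ with $\E|\xi|^2=O(\delta^2)$, where $X_0=\tau\omega_I$ for a random sign $\tau$ and a random index $I$. Define $\pi_i$ and $d_i$ for $X_0$ as in Section~\ref{sec.prelim}. We have $\E X_0=O(\delta)$ and $\E X_0X_0^*=\bI/k+O(\delta)$. Since the $\omega_i\omega_i^*$ form a basis, $\pi_i=1/N+O(\delta)$, and hence $\sum\pi_i^2=1/N+O(\delta^2)$. From $\E|X|^2=1$ we also get
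\begin{equation}\label{radialxi}
\E\langle\xi,X_0\rangle=-\tfrac12\E|\xi|^2=O(\delta^2).
\end{equation}

Let $\varphi$ be the derivative of $R$. Taylor's formula gives
$$
\E R(\zeta)=\E R(\langle X_0,X_0'\rangle)+2\,\E\big[\varphi(\langle X_0,X_0'\rangle)\langle\xi,X_0'\rangle\big]+O(\delta^2).
$$
Let $R_j$ and $\varphi_j$ be the coefficients of $R$ and $\varphi$ on $\{\pm1,\pm\alpha\}$. By \eqref{energy}, \eqref{force}, and \eqref{radialxi},
\begin{equation}\label{expand}
\E R(\zeta)=R_0+\frac{R_2}N+R_3\sum_id_i^2+2\varphi_2\,\E\big[\tau d_I\langle\xi,X_0\rangle\big]+O(\delta^2).
\end{equation}
Here $R_3=-B(\theta)+O(h)$ is negative and bounded away from zero.

In case (a), $h>0$ and $\E R(\zeta_*)=R_0+R_2/N$. Put $\eta^2=\sum d_i^2$. The expectation on the right side of \eqref{expand} is $O(\eta\delta)$.

In case (b), $h<0$ and $\E R(\zeta_*)=R_0+(R_2+R_3)/N$. Choose the signs of the $\omega_i$ so that $d_i\ge0$, and put $\eta^2=\P(\tau=-1)=\frac12\sum(\pi_i-d_i)$. Since $\pi_i\ge1/(2N)$,
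$$
\sum_id_i^2=\sum_i\pi_i^2-\sum_i(\pi_i-d_i)(\pi_i+d_i)\le\frac{1-\eta^2}N+O(\delta^2).
$$
Moreover, $\E(\tau d_I-1/N)^2=O(\eta^2+\delta^2)$. By \eqref{radialxi}, the expectation on the right side of \eqref{expand} is $O(\eta\delta+\delta^2)$.

In both cases \eqref{gain} becomes
$$
c\delta^2\le|h|\big(-c_1\eta^2+C\eta\delta+C\delta^2\big)\le|h|\big(-c_1\eta^2/2+C_1\delta^2\big)
$$
with $c_1>0$. For small $h\ne0$ this forces $\delta=\eta=0$, which proves the claim.
\end{proof}

\subsection{Weighted graphs}\label{sec.wigner}

In Theorem~\ref{thm.rate}, the Bernoulli law entered mainly through the location of the zeros of $\cosh$. Let $\chi\in\F$ be a bounded random variable, not identically zero, whose law is invariant under multiplication by the scalars of modulus one in $\F$. Assume the Lee--Yang property:
\begin{equation}\label{LY}
\text{all zeros of the entire function }y\mapsto\E e^{y\operatorname{Re}\chi}\text{ are imaginary.}
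\end{equation}
Examples are the uniform laws on $\{\pm1\}$, on $[-1,1]$, and on the unit circle in $\C$. Let $H_n$ be a Hermitian matrix with zero diagonal and independent copies of $\chi$ above it. Put
$$
\Lambda(y)=\log\E e^{y\operatorname{Re}\chi},\qquad L(\theta)=\frac1N\Lambda(\theta)+\frac{N-1}N\Lambda(\alpha\theta).
$$

\begin{thm}\label{thm.wigner}
Under these assumptions, let $k\ge2$, $\theta>0$, and $s=L'(\theta)$. If $\F^k$ contains $N$ equiangular lines, then
$$
\lim_{n\to\infty}\frac2{n^2}\log\P\big(\mu_k(H_n)\ge sn\big)=-\big(\theta s-L(\theta)\big).
$$
Otherwise, the upper limit is strictly smaller than the right side.
\end{thm}

\begin{proof}
By \eqref{LY} and Hadamard's factorization, Theorem~\ref{thm.iso} applies to $\psi(z)=\Lambda(\theta\sqrt z)$. Given an $n\times k$ matrix with orthonormal columns, let $x_i$ be its rows multiplied by $\sqrt{n/k}$, and let $\zeta_{ij}=\langle x_i,x_j\rangle$. The empirical law of the $x_i$ is isotropic. The set of such matrices has an $n^{-2}$-net of cardinality $e^{O(n\log n)}$. If $\mu_k(H_n)\ge sn$, then some point of the net satisfies
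$$
\sum_{i<j}\operatorname{Re}\big((H_n)_{ij}\bar\zeta_{ij}\big)\ge\frac{sn^2}2-O(1).
$$
By Chernoff's bound, $\Lambda\ge0$, and \eqref{iso}, for a given point this has probability at most
$$
C\exp\Big\{-\frac{\theta sn^2}2+\frac12\sum_{i,j}\Lambda(\theta|\zeta_{ij}|)\Big\}
\le C\exp\Big\{-\frac{n^2}2\big(\theta s-L(\theta)+c\inf_X\Delta(X)\big)\Big\}.
$$
A union bound proves both upper estimates.

For the lower estimate, distribute the $x_i$ evenly over a maximal system, and fix $\vartheta>\theta$. Tilt the entries independently by $\exp\{\vartheta\operatorname{Re}((H_n)_{ij}\bar\zeta_{ij})\}$. Their means become $\Lambda'(\vartheta|\zeta_{ij}|)\zeta_{ij}/|\zeta_{ij}|$. Off the diagonal, this is the blow-up of a linear combination of the $N\times N$ identity and the Gram matrix of the system. By \eqref{frame} and \eqref{mean}, the mean matrix has $k$ eigenvalues $(L'(\vartheta)+o(1))n$. The centered matrix has independent bounded entries, so its norm is $o(n)$ in probability. Since $L'(\vartheta)>s$, the event has tilted probability tending to one. By the law of large numbers, the logarithm of the likelihood ratio is $\frac{n^2}2(\vartheta L'(\vartheta)-L(\vartheta)+o(1))$ in tilted probability. Changing the measure back and letting $\vartheta\downarrow\theta$ completes the proof.
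\end{proof}

\section{Examples}\label{sec.ex}

The table lists the cases covered by Theorems~\ref{thm.rate}(i) and~\ref{thm.shape}.
$$
\begin{array}{c|c|c|c|l}
\text{eigenvalue}&N&\alpha&t_k&\text{limit of the eigenvector embedding}\\\hline
\lambda_3&3&1/2&1/3&\text{regular hexagon}\\
\lambda_4&6&1/\sqrt5&(1+\sqrt5)/12&\text{icosahedron}\\
\lambda_8&28&1/3&5/28&56\text{ minimal vectors of }E_7^*\\
\lambda_{24}&276&1/5&7/69&552\text{ vectors derived from the Leech lattice}
\end{array}
$$

\subsection{The third eigenvalue}

For $k=2$ and $p=1/2$, the rate is given parametrically by
$$
t=\frac16\Big(\tanh\theta+\tanh\frac\theta2\Big),\qquad
J_2(t)=2\theta t-\frac13\log\cosh\theta-\frac23\log\cosh\frac\theta2 .
$$
Given $\lambda_3\ge t$, the nodes split into six equal groups arranged in a ring. Groups at ring distance $0,1,2,3$ are joined with densities
$$
\frac{1+\tanh\theta}2,\qquad\frac{1+\tanh(\theta/2)}2,\qquad\frac{1-\tanh(\theta/2)}2,\qquad\frac{1-\tanh\theta}2 .
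$$
The limit is thus a circulant network, like the small-world graphs considered in \cite{GM24}. The eigenspace of $t$ is spanned by the first Fourier modes of the ring. For $p$ slightly below $1/2$, the oriented vector is uniform on an equilateral triangle, and the ring is replaced by three equal communities.

\subsection{Strongly regular networks}

For $k=7$, the $28$ permutations of $(3,3,-1,\dots,-1)\in\R^8$ span a hyperplane and sum to zero. After normalization they form a maximal system, which gives an oriented vector. For $k=23$, an oriented vector is provided by the strongly regular graph in the switching class of the regular two-graph on $276$ points \cite{GS75}. In case (b) of Theorem~\ref{thm.p}, join two blocks when their vectors have inner product $\alpha$. This gives a strongly regular graph with parameters $(28,12,6,4)$ or $(276,135,78,54)$.

For $k=2,7,23$, the transition at $p=1/2$ is of first order. The one-sided derivatives of the rate with respect to $h$ at $h=0$ equal $-\E\tanh(\theta\zeta_*)$. By \eqref{energy}, this is $0$ from the right and $B(\theta)/N>0$ from the left.

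\subsection{Random phases}

Let $\chi$ be uniform on the unit circle. Then $e^{\Lambda}$ is the modified Bessel function of order zero, $N=k^2$, and $\alpha=(k+1)^{-1/2}$. Systems of $k^2$ equiangular lines in $\C^k$ are known exactly for all $k\le21$ and for many larger $k$ \cite{ACFW}. In each such dimension, Theorem~\ref{thm.wigner} gives the upper tail rate of the $k$-th eigenvalue. The formula holds for every $k$ if and only if these systems exist in every dimension, as conjectured by Zauner \cite{Zau}.

\section{Discussion}\label{sec.disc}

The examples in \cite{GM24} condition on the number of edges, and there the eigenspaces keep their form while the eigenvalues move. Conditioning on an eigenvalue has a different effect. In the cases solved here, a network with no structure acquires a rigid geometric one. By \eqref{spec}, at $p=1/2$ the single constraint $\lambda_{k+1}\ge t$ also creates $N-k$ negative eigenvalues of order $n$ in the adjacency matrix. For $\lambda_{24}$, there are $253$ of them.

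The limiting eigenspaces do not depend on $t$, and the eigenvalue $t$ is multiple. This suggests that in a dynamical model on such a network, $k$ modes lose stability at nearly the same parameter value, with a bifurcation organized by the symmetry group of the polytope. Likewise, the spectral projection of a graph signal onto these modes is asymptotically a linear function on the $2N$ vertices of the polytope.

Several questions remain. When $\R^k$ has no maximal system, starting with $k=4$, we obtain only a strict bound and the expansion at small $t$. Theorem~\ref{thm.p} gives no explicit value of $\eps_0$, and it does not cover $k=3$ with $p<1/2$. Finally, for nonconstant $W$ the dual problem involves the joint law of $X$ and the position of the node, and Theorem~\ref{thm.iso} does not apply to it.

\end{document}
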